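# Concave entropies with stable two-state subsystems contain a Tsallis entropy: A basis for $q$-exponential distributions without composability

Claude

*Autonomous unpublished manuscript*

Uniqueness theorems for the Tsallis entropy usually postulate a composition rule, a sum over states, or both. Here neither is assumed. We take any nonzero, concave, symmetric and expansible entropy, and consider the entropy gained when some microstates are resolved into substates. The only further hypothesis is a Lesche-type inequality for two substates, uniform over the states being resolved. It is shown that a suitable sequence of such gains converges, after rescaling, to a Tsallis entropy with $0<q<\infty$. The indices so obtained form a compact set. A change of state that increases all these Tsallis entropies also increases the given entropy, once the system is replicated many times or accompanied by a large generic bath of independent particles with doubly degenerate levels. Within this class, the Tsallis entropies are the only minimal ones. If the set of indices is one point, the maximum entropy distributions in the bath accumulate only at maximizers of the Tsallis entropy.

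## I. INTRODUCTION

The $q$-exponential distributions are obtained by maximizing the Tsallis entropy [1],

$$S_q[p]=\frac{Z_q[p]-1}{1-q},\qquad Z_q[p]=\sum_{i=1}^W p_i^{\,q}\qquad(q>0),\tag{1}$$

where $S_1$ means the Boltzmann-Gibbs-Shannon entropy. Abe [2] observed that the Rényi entropy $H_q=(1-q)^{-1}\ln Z_q$ and the normalized Tsallis entropy lead to the same distributions. He proved that, for $q\ne1$, only $S_q$ among the three is stable in the sense of Lesche [3]. He then asked whether the Tsallis entropy is the unique generalized entropy.

Existing answers prescribe much of the structure in advance. The theorems of Daróczy [4] and Abe [5] postulate a grouping rule. Enciso and Tempesta [6] assume composability and the trace form $\sum_i f(p_i)$, or a function of such a sum. The scaling classification of Hanel and Thurner [7] and the recent characterization in Ref. [8] also concern the trace form. The theorem of Mu, Pomatto, Strack and Tamuz [9,10] dispenses with that form but requires additivity.

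In this paper, we show that concavity and stability of two-state subsystems are enough to produce the Tsallis entropy. An entropy with these properties need not be $S_q$. However, the entropies of suitable subsystems converge to some $S_q$, and no smaller family of limits suffices for all such entropies. The trace form and the composition rule thus appear as conclusions about the limit. We also show that the indices arising in this way control the given entropy in the thermodynamic limit.

The model for the first statement is Krivine's theorem [11], which singles out the $\ell_p$ norms among all norms. Its counterpart for sums over coordinates is due to Lindenstrauss and Tzafriri [12], whose idea of averaging over dilations we use. The second statement has the form of an asymptotic spectrum theorem [13]. It is related to catalytic majorization [14,15] and to the use of many copies as a catalyst [16], where the whole range of Rényi orders is involved. Here only the orders realized by subsystems of the given entropy matter. We also use the extreme point argument of Choquet and Deny [17] and Abe's representation of entropy by truncated sums [2].

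The paper is organized as follows. In Sec. II, the stability condition is defined and the theorem is stated. In Sec. III, three examples are examined. In Sec. IV, limits of trace form are analyzed. In Sec. V, the general case is reduced to them. In Sec. VI, the theorem and its corollaries are proved. Sec. VII contains the conclusion.

## II. SUBSYSTEMS AND STABILITY

By an *entropy* we mean a real function $S$ of finite probability distributions that is

- invariant under permutations and under insertion of zeros,
- concave on each simplex,
- zero at the pure distribution $(1)$.

Continuity is not assumed. We write $u_W$ for the uniform distribution on $W$ states, $\oplus$ for concatenation of lists, and $r\otimes p=(r_jp_i)_{j,i}$.

An *environment* $e=(b,r)$ consists of two finite lists of positive numbers with total sum one. The list $b$ may be empty, but $r$ may not. Resolve each state in $r$ into substates with conditional distribution $p$, and leave the states in $b$ alone. The gain

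$$S_e[p]=S[b\oplus(r\otimes p)]-S[b\oplus r]\tag{2}$$

is again an entropy, called a *subsystem entropy* of $S$. A subsystem entropy of $S_e$ is one of $S$. The Tsallis entropy reproduces itself:

$$(S_q)_e=Z_q[r]\,S_q.\tag{3}$$

We say that $S$ *contains* a nonzero entropy $T$ if $c_nS_{e_n}\to T$ pointwise for some environments $e_n$ and constants $c_n>0$. By concavity, it suffices to check convergence at rational distributions [18, Theorem 10.8]. A diagonal argument therefore shows that containment is transitive and passes to nonzero limits. The *spectrum* of $S$ is

$$\Sigma(S)=\{q\in(0,\infty): S\text{ contains }S_q\}.\tag{4}$$

Lesche's condition bounds the change of an entropy, divided by its maximum, under a small deformation. We impose it on subsystems, but only for two states, one deformation and one tolerance. We call $S$ *binary stable* if there are $\delta\in(0,\frac12)$ and $\varepsilon\in(0,1)$ such that

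$$S_e[d]\le\varepsilon\,S_e[u_2]\quad\text{for all }e,\qquad d=(1-\delta,\delta).\tag{5}$$

If this fails, then arbitrarily small deformations of a pure state produce almost the maximum entropy in suitable two-state subsystems. Condition (5) passes, with the same constants, to subsystem entropies, positive linear combinations and limits. It neither implies nor follows from Lesche's condition for $S$ itself (see Sec. III).

Finally, fix a distribution $s$ with positive entries such that the numbers $\ln(s_i/s_j)$ are not all integer multiples of one number. A generic distribution on three or more states qualifies. The *bath*

$$z_n=(s\otimes u_2)^{\otimes n}\tag{6}$$

describes $n$ independent particles with doubly degenerate levels.

**Theorem.** *Let $S$ be a nonzero binary stable entropy.*

*(i) The spectrum $\Sigma(S)$ is a nonempty compact subset of $(0,\infty)$.*

*(ii) Let $x,y$ be distributions with $S_q[x]<S_q[y]$ for all $q\in\Sigma(S)$. Then there is $n_0$ such that*

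$$S_e[x\otimes z_n]<S_e[y\otimes z_n]\tag{7}$$

*for all $n\ge n_0$ and all $e$ with $S_e\not\equiv0$. This includes $S_e=S$.*

*(iii) Every compact subset of $(0,\infty)$ that can replace $\Sigma(S)$ in (ii) includes $\Sigma(S)$.*

Call a nonzero entropy *minimal* if it is contained in every entropy that it contains. In the following corollaries, $S$ is as in the theorem.

**Corollary 1.** *$S$ is minimal if and only if it is a positive multiple of some $S_q$, $0<q<\infty$.*

**Corollary 2.** *For $x,y$ as in (ii), $S[x^{\otimes n}]<S[y^{\otimes n}]$ for all large $n$.*

**Corollary 3.** *Let $K$ be a compact set of distributions on $W$ states. Suppose that $p_n$ maximizes $S[p\otimes z_n]$ on $K$, and let $p_*$ be a limit point of $(p_n)$. If $\Sigma(S)=\{q\}$, then $p_*$ maximizes $S_q$ on $K$. For any spectrum, if $K$ is convex, then $p_*$ maximizes $\int S_q\,d\mu(q)$ on $K$ for some probability measure $\mu$ on $\Sigma(S)$.*

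In the first case, $K$ may be given by the normalized $q$-expectation constraint of Ref. [2]. One then recovers the variational problem that yields the $q$-exponential distributions.

## III. THREE EXAMPLES

The proof of the theorem does not depend on this section.

### a. Regular trace-form entropies

Let $S=\sum_if(p_i)$, with $f$ continuous and $f(0)=f(1)=0$. Suppose that $h=-f''$ is continuous and positive on $(0,1]$, and regularly varying at zero with index $q-2$, where $q>0$. The Kaniadakis entropy [19] is an example. Then

$$S_e[p]=\sum_jr_j^2\int_0^1\Big[\sum_i\min(p_i,t)-t\Big]h(r_jt)\,dt.\tag{8}$$

Potter's bounds give $C^{-1}t^{2q-2}\le h(\lambda t)/h(\lambda)\le Ct^{q/2-2}$ for $\lambda,t\in(0,1]$. For $p=d$, the bracket equals $\min(t,\delta,1-t)$, so Eq. (5) holds for small $\delta$. As $r_j\to0$, the integral divided by $h(r_j)$ tends to $S_q[p]/q$. Thus $\{q\}$ has property (ii), and $\Sigma(S)=\{q\}$.

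### b. Mixtures of Rényi entropies

Let $S=\int H_q\,d\mu(q)$, where $\mu$ is a probability measure with compact support in $(0,1)$. Then

$$S_e[p]=\int\frac{\ln\big(1+\lambda_q(1-q)S_q[p]\big)}{1-q}\,d\mu(q),\qquad\lambda_q=\frac{Z_q[r]}{Z_q[b\oplus r]}\le1.\tag{9}$$

For two states, the integrand lies between $\frac12\lambda_qS_q[p]$ and $\lambda_qS_q[p]$. Hence $S$ is binary stable, although $H_q$ is not Lesche stable. By (iii), $\Sigma(S)\subset\operatorname{supp}\mu$.

Conversely, let $q_0\in\operatorname{supp}\mu$, $v=(\frac13,\frac23)$ and $\psi(q)=\ln Z_q[v]$. Take $b\oplus r=v^{\otimes n}$, with $r$ a single entry $a_n$ such that $n^{-1}\ln a_n\to\psi'(q_0)$. Then $n^{-1}\ln\lambda_q$ converges uniformly to $q\psi'(q_0)-\psi(q)$, which has a strict negative maximum at $q_0$. So Eq. (9), rescaled, converges to $S_{q_0}$.

Every nonempty compact subset of $(0,1)$ is therefore a spectrum. Also, $S_e=S$ whenever $b$ is empty, so the unresolved states are indispensable in (i).

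### c. The largest probability

The entropy $S=1-\max_ip_i$ is concave and Lesche stable. All its subsystem entropies depend only on $\max_ip_i$, so its spectrum is empty. Condition (5) thus cannot be replaced by Lesche stability of $S$ alone.

## IV. LIMITS OF TRACE FORM

From now on, $S$ is a nonzero binary stable entropy. For $\tau,k\ge0$, put

$$B_p(\tau)=\sum_i\min(p_i,\tau),\qquad R_p(k)=\max_{\tau\ge0}\,[B_p(\tau)-k\tau].\tag{10}$$

Here $1-B_p$ is the truncated sum used in Ref. [2]. At integers, $R_p(k)$ is the probability outside the $k$ largest entries, and it is linear in between.

Majorization, $p\succ p'$, is equivalent to $B_p\le B_{p'}$ and to $R_p\le R_{p'}$. It implies $S[p]\le S[p']$ [20]. We have $p\succ u_W$ if $p$ has at most $W$ nonzero entries, and $u_W\succ p$ if all entries are at most $1/W$. Mixing decreasing rearrangements shows that, for $0\le\theta\le1$,

$$R_z\ge(1-\theta)R_x+\theta R_y\ \Longrightarrow\ S[z]\ge(1-\theta)S[x]+\theta S[y].\tag{11}$$

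**Lemma 1.** *A nonzero binary stable entropy does not attain its supremum over all finite distributions.*

*Proof.* Suppose that the supremum $c$ is attained. Majorization gives $S[d^{\otimes k}]=c$ for large $k$. If $S[d^{\otimes(k+1)}]=c$, then Eq. (5) gives $c-S[d^{\otimes k}]\le\varepsilon(c-S[d^{\otimes k}])$, so $S[d^{\otimes k}]=c$. Descending to $k=0$ yields $c=0$, a contradiction. ∎

Define

$$\kappa(p,\tau)=\frac{B_p(\tau)-\tau}{\min(\tau,1-\tau)},\qquad T_\nu[p]=\int_{[0,1]}\kappa(p,\tau)\,d\nu(\tau),\tag{12}$$

where $\nu$ is a finite positive measure. The kernel extends continuously to $\tau\in[0,1]$. It is strictly positive unless $p$ is pure, and $\kappa(u_2,\tau)=1$. Hence $T_\nu[p]\le C_pT_\nu[u_2]$ with $C_p=\max_\tau\kappa(p,\tau)$. By weak compactness of measures, the entropies $T_\nu$ with $T_\nu[u_2]=1$ form a compact set.

For $T=T_\nu$ and $0<\lambda\le1$, let $D_\lambda T$ be the gain on resolving one state of probability $\lambda$. Its integrand is

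$$\frac{\sum_i\min(\lambda p_i,\tau)-\min(\lambda,\tau)}{\min(\tau,1-\tau)},\tag{13}$$

with limits taken at the endpoints. This is nondecreasing in $\lambda$. It vanishes for $\tau>\lambda$, and otherwise is a bounded nonnegative multiple of $\kappa(p,\tau/\lambda)$, with a factor independent of $p$. Thus $D_\lambda T$ again has the form (12), and

$$T_{(b,r)}=\sum_jD_{r_j}T,\qquad D_\lambda D_{\lambda'}=D_{\lambda\lambda'}.\tag{14}$$

Let $\mathcal T$ be the compact, possibly empty, set of entropies $T_\nu$ contained in $S$ with $T_\nu[u_2]=1$. Let $\mathcal C$ be the closed convex cone it generates. This cone is invariant under each $D_\lambda$, and its members satisfy Eq. (5). Moreover,

$$D_\lambda T[u_2]\ge c_\lambda T[u_2]\qquad(T\in\mathcal C)\tag{15}$$

for some $c_\lambda>0$. Otherwise, compactness would give a nonzero $T\in\mathcal C$ with $D_\lambda T=0$. Such a $T$ attains its supremum at $u_m$ for $m\ge1/\lambda$, contrary to Lemma 1.

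**Lemma 2.** *Let $T\in\mathcal C$ be a nonzero eigenvector of $D_\xi$ and $D_\zeta$, where $\xi,\zeta\in(0,1)$ and $\ln\xi/\ln\zeta$ is irrational. Then $T$ is a multiple of some $S_q$, $0<q<\infty$, and $D_\lambda T=\lambda^qT$.*

*Proof.* By Eq. (15) and monotonicity in $\lambda$, the eigenvalues are $\xi^q$ and $\zeta^{q'}$ with finite $q,q'\ge0$. Comparing large powers of $\xi$ and $\zeta$ gives $q=q'$.

Given $\lambda$, there are integers $a,b\ge0$ for which $\lambda\xi^a/\zeta^b$ is arbitrarily close to one, on either side. Monotonicity compares $\xi^{aq}D_\lambda T[p]$ with $\zeta^{bq}T[p]$, and yields $D_\lambda T=\lambda^qT$.

Computing $T[p\otimes u_2]$ in two ways gives

$$T[p]+Z_q[p]\,T[u_2]=T[u_2]+2^{1-q}T[p],\tag{16}$$

where zero entries are omitted. If $q=0$, then $T[d]=T[u_2]$, which violates Eq. (5). For other $q\ne1$, Eq. (16) is the assertion.

For $q=1$, $T[u_m]$ is nondecreasing and additive under multiplication of $m$, so it is proportional to $\ln m$. Resolving a rational distribution into a uniform one gives the Shannon entropy. Continuity on open simplices completes the proof. ∎

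**Lemma 3.** *If $S_q\in\mathcal C$, then $q\in\Sigma(S)$.*

*Proof.* Fix integers $2\le m\le J$. Choose $\lambda>0$ so that the numbers $\lambda j^{-1/q}$, $j\le J$, sum to less than one. For $T\in\mathcal C$, put

$$g_p(j)=D_{\lambda j^{-1/q}}T[p],\qquad T'[p]=\sum_{j\le J}g_p(j),\qquad E(T)=\sum_{j<m}g_{u_2}(j)+\sum_{J<j\le mJ}g_{u_2}(j).$$

By Eq. (14), $T'$ is a subsystem entropy of $T$. For $2\le i\le m$, we have $iD_{i^{-1/q}}T'[p]=\sum_{j\le J}i\,g_p(ij)$. Since $g_p$ is nonincreasing, this lies between $\sum_{j=i}^Jg_p(j)$ and $\sum_{j=1}^{iJ}g_p(j)$. Therefore

$$\big|iD_{i^{-1/q}}T'[p]-T'[p]\big|\le C_pE(T).\tag{17}$$

For $T=S_q$, $g_{u_2}(j)$ is proportional to $1/j$. Hence $T'[u_2]-mE(T)>0$ once $J$ is large. This expression is linear and continuous in $T$, so it is also positive for some $T\in\mathcal T$. For that $T$, the entropy $T'/T'[u_2]$ belongs to $\mathcal T$ and satisfies Eq. (17) with right-hand side $C_p/m$.

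Let $m\to\infty$. A limit point $T''\in\mathcal T$ satisfies $D_{i^{-1/q}}T''=T''/i$ for $i=2,3$. By Lemma 2, it is a multiple of $S_q$. ∎

**Proposition 1.** *If $S_q[x]<S_q[y]$ for all $q\in\Sigma(S)$, then, for all large $k$,*

$$T[x\otimes s^{\otimes k}]<T[y\otimes s^{\otimes k}]\quad\text{for every }T\in\mathcal T.$$

*Proof.* Put $L=\sum_iD_{s_i}$. If the assertion fails, there are arbitrarily large $k$ and $T^{(k)}\in\mathcal T$ with $L^kT^{(k)}[y]\le L^kT^{(k)}[x]$.

Let $\mathcal K$ be the set of sequences $(T_j)_{j\ge0}$ in $\mathcal C$ with $T_j=LT_{j+1}$ and $T_0[u_2]=1$. It is convex, and it is compact by Eq. (15). Along a subsequence of $k$, the entropies $L^{k-j}T^{(k)}/L^kT^{(k)}[u_2]$ converge for every $j$. Their limit is a point of $\mathcal K$ with $T_0[y]\le T_0[x]$. A continuous linear functional attains its minimum at an extreme point, so some extreme point of $\mathcal K$ obeys the same inequality.

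This point is the sum over $i$ of the sequences $(D_{s_i}T_{j+1})_j$, each a positive multiple of a point of $\mathcal K$. Extremality gives $D_{s_i}T_1=c_iT_0$ with $c_i>0$. If $s_1$ is the largest entry of $s$, then

$$D_{s_i/s_1}T_0=(c_i/c_1)\,T_0.$$

By the assumption on $s$ and Lemma 2, $T_0$ is a multiple of some $S_q$. By Lemma 3, $q\in\Sigma(S)$. But $S_q[y]\le S_q[x]$, a contradiction. ∎

## V. REDUCTION TO THE TRACE FORM

The object of this section is the following statement.

**Proposition 2.** *Let $X,Y$ be nonpure distributions, and let the smallest positive entry of $X$ be at most $\delta$ times its largest. Suppose that $T[X]<T[Y]$ for every $T\in\mathcal T$. Then there is a power of two, $N$, such that $S_e[X\otimes u_N]<S_e[Y\otimes u_N]$ whenever $S_e\not\equiv0$.*

We let the degeneracy $N$ tend to infinity and differentiate with respect to the numbers of states of each size. Concavity alone does not make the entropy Lipschitz in these variables. Binary stability supplies the missing estimate.

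### a. Profiles and a local estimate

A *profile* $f$ is a finite list of heights $a_i>0$, with dyadic rational multiplicities $m_i>0$, such that $\sum_im_ia_i=1$. Its length is $|f|=\sum_im_i$. For a large power of two $N$, it represents the distribution having $m_iN$ entries equal to $a_i/N$.

A distribution $p$ is a profile with unit multiplicities, and represents $p\otimes u_N$. The profile $U_\ell$ has height $1/\ell$ and multiplicity $\ell$. For dyadic $t$, the symbol $(1-t)f+tg$ means the juxtaposition of $f$ and $g$ with their *multiplicities* multiplied by $1-t$ and $t$.

Put $B_f(\tau)=\sum_im_i\min(a_i,\tau)$, which is affine in $f$, and define $R_f$ by Eq. (10). Majorization and Eq. (11) carry over to profiles. If all heights of $f$ and $g$ lie in $[a',a]$, then

$$|B_f(\tau)-B_g(\tau)|\le\Delta_a(\tau)/a',\qquad\Delta_a(\tau)=\min\{\tau,(a-\tau)_+\}.\tag{18}$$

Indeed, the two functions agree at zero and beyond $a$, and their slopes lie in $[0,1/a']$. Splitting multiplicity $t$ of the height $a$ into halves adds exactly $t\Delta_a$ to $B_f$.

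In the next two lemmas, $G_N(f)$ is the value on $f$ of any entropy satisfying Eq. (5) with the given $\delta,\varepsilon$. Constants and thresholds on $N$ do not depend on that entropy.

**Lemma 4.** *Fix $0<a'<a<1/\ell$, with $\ell$ dyadic, and $\eta>0$. There is $C$ with the following property. Let $f$ have heights in $[a',a]$, multiplicity at least $\eta$ at height $a$, and total multiplicity at least $\eta$ at heights not exceeding $\delta a$. If $B_g\le B_f+t\Delta_a$ with $0<t\le1/C$, then, for large $N$,*

$$G_N(g)-G_N(U_\ell)\le(1+Ct)\,[G_N(f)-G_N(U_\ell)].\tag{19}$$

*Proof.* Increasing $t$ by a factor of at most two, we may take it dyadic, and we may assume $t\le\eta/2$. Resolve multiplicity $t$ of the height $a$ by $u_2$ to obtain $f'$, or by $d$ to obtain $f''$. Then $g\succ f'$. With $\Gamma=G_N-G_N(U_\ell)$, Eq. (5) gives

$$(1-\varepsilon)[\Gamma(f')-\Gamma(f)]\le\Gamma(f')-\Gamma(f'').\tag{20}$$

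The profiles $f'$ and $f''$ have the same length. They also share their highest part of multiplicity $\eta/2$ and their lowest part of multiplicity $\eta$. Hence $R_{f'}=R_{f''}$ outside $I=[\eta/2,|f'|-\eta]$. On $I$,

$$R_{f'}-R_{f''}\le ta,\qquad R_{f'}-R_{U_\ell}\ge c:=\min\{\tfrac12\eta(1/\ell-a),\,\eta a'\}.$$

The second bound follows by considering $k\le\ell$ and $k\ge\ell$ separately. Also, $R_{f'}\ge R_{U_\ell}$ everywhere.

Thus $R_{f''}\ge(1-\theta)R_{f'}+\theta R_{U_\ell}$ with $\theta=ta/c$. For small $t$, Eq. (11) bounds the right-hand side of Eq. (20) by $\theta\,\Gamma(f')$. So $\Gamma(f')\le\Gamma(f)/[1-\theta/(1-\varepsilon)]$, which proves Eq. (19). ∎

**Lemma 5.** *For dyadic $0<\ell_0<\ell_1<\ell_2$, there is $C$ such that, for large $N$,*

$$G_N(U_{\ell_2})-G_N(U_{\ell_0})\le C\,[G_N(U_{\ell_1})-G_N(U_{\ell_0})].\tag{21}$$

*Proof.* Choose a dyadic $\ell\in(\ell_0,\ell_1)$ and an integer $M\ge1/\delta$ with $M\ell>2\ell_2$. Put $f_w=(1-w)U_\ell+wU_{M\ell}$ and $\Gamma=G_N-G_N(U_{\ell_0})$.

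For a small dyadic $w>0$, we have $|f_w|\le\ell_1$, so $\Gamma(f_w)\le\Gamma(U_{\ell_1})$. Finitely many applications of Eqs. (18) and (19) give $\Gamma(f_{1/2})\le C'\,\Gamma(f_w)$.

The nonnegative piecewise linear function $R_{f_{1/2}}-R_{U_{\ell_0}}$ is positive on $(0,\ell_2]$. It therefore dominates $\theta(R_{U_{\ell_2}}-R_{U_{\ell_0}})$ for some $\theta\in(0,1)$. By Eq. (11), $\theta\,\Gamma(U_{\ell_2})\le\Gamma(f_{1/2})$. ∎

### b. The limit functional

Suppose that Proposition 2 is false. For each power of two $N$, choose a nonzero subsystem entropy of $S$ that violates its conclusion. From now on, $G_N$ denotes the values of this entropy, so $G_N(Y)\le G_N(X)$.

For large $N$, the number $\Lambda_N=G_N(U_1)-G_N(U_{1/2})$ is positive. Otherwise, apply Eq. (21) to the same entropy at $N,2N,4N,\dots$. The entropy is then constant on $u_N,u_{2N},\dots$, and attains its supremum, contrary to Lemma 1.

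For profiles with heights at most $2$, define, along a fixed free ultrafilter,

$$G(f)=\lim_N\frac{G_N(f)-G_N(U_{1/2})}{\Lambda_N}.\tag{22}$$

This is finite by Lemma 5 and majorization. The functional $G$ is monotone under majorization and inherits Eqs. (5), (11), (19) and (21). Furthermore,

$$G(U_{1/2})=0,\qquad G(U_1)=1,\qquad G(Y)\le G(X).\tag{23}$$

**Lemma 6.** *For dyadic $\eta\in(0,1)$, the profile $Y_\eta=(1-\eta)Y+\eta U_1$ satisfies $G(Y_\eta)<G(Y)$.*

*Proof.* Put $\ell=|Y|$ and $\ell'=|Y_\eta|<\ell$. We first check that $R_Y(k)>R_{Y_\eta}(k)$ for $0<k<\ell$. Let $\tau\in[0,1]$ attain the maximum defining $R_{Y_\eta}(k)$.

- If $0<\tau<1$, then $B_Y(\tau)>B_{Y_\eta}(\tau)$.
- If $\tau=0$, then $R_{Y_\eta}(k)=0<R_Y(k)$.
- If $\tau=1$, then $R_{Y_\eta}(k)=1-k<1-k\max_iY_i\le R_Y(k)$.

By piecewise linearity, $R_Y\ge(1-\theta)R_{Y_\eta}+\theta R_{U_\ell}$ for some $\theta\in(0,1)$.

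Suppose that $G(Y_\eta)=G(Y)$. Then Eq. (11) gives $G(U_\ell)\le G(Y_\eta)\le G(U_{\ell'})$. By Eq. (21), $G$ attains its supremum at $U_{\ell'}$. The descent in Lemma 1, applied to the profiles $U_{1/2}\otimes d^{\otimes k}$, shows that this supremum is $G(U_{1/2})=0$. This contradicts Eq. (23). ∎

**Lemma 7.** *As $t\downarrow0$ through dyadic values, $G((1-t)X+tU_1)\to G(X)$.*

*Proof.* Let $a=\max_iX_i$. For dyadic $\ell\in[1,1/a]$, we have $U_\ell\succ X$. So $G((1-t)X+tU_\ell)$ increases, as $t\downarrow0$, to a limit $\varphi(\ell)\le G(X)$.

Let $1\le\ell<\ell'\le1/a$ be dyadic, with $(1-\delta)\ell'\le\ell$. Consider

$$F=(1-t-t^2)X+tU_{\ell'}+t^2U_\ell.$$

Let $F'$ and $F''$ result from resolving the last part by $u_2$ and by $d$, respectively. For small $t$,

$$
\begin{gathered}
(1-t-t^2)X+(t+t^2)U_\ell\ \succ\ F\ \succ\ (1-t^2)X+t^2U_\ell,\\
(1-t-t^2)X+(t+t^2)U_{\ell'}\ \succ\ F'',\\
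F'\ \succ\ (1-\tfrac t2)X+\tfrac t2U_{\ell'}.
\end{gathered}\tag{24}
$$

The first two lines follow by comparing heights. The last is equivalent to

$$\tfrac t2\,(B_X-B_{U_{\ell'}})\ge t^2\,(B_{U_{2\ell}}-B_X).$$

The difference on the left is concave on $[0,1/\ell']$ and vanishes at both ends. It is nonzero because $X$ is not uniform, so it is at least $c\,\Delta_{1/\ell'}$ with $c>0$. The difference on the right is at most $C\Delta_{1/\ell'}$ by Eq. (18). This proves the last line.

By Eq. (24), $G(F)\to\varphi(\ell)$, $\liminf G(F'')\ge\varphi(\ell')$, and $G(F')\le\varphi(\ell')$. Equation (5) now gives

$$\varphi(\ell')-\varphi(\ell)\le\varepsilon\,[\varphi(\ell')-\varphi(\ell)],$$

so $\varphi(\ell')\le\varphi(\ell)$. After finitely many steps, we obtain $\varphi(1)\ge\varphi(\ell)$ for a dyadic $\ell$ with $(1-\delta)/\ell\le a\le1/\ell$.

For this $\ell$, resolve the last part of $(1-t)X+tU_\ell$ by $u_2$ or by $d$. All resulting heights are at most $a$, and $X$ has a height not exceeding $\delta a$. Equations (18) and (19), applied in both directions, show that both resulting values of $G$ tend to $G(X)$. Equation (5) then gives $G(X)\le\varphi(\ell)$ as before. Hence $\varphi(1)=G(X)$. ∎

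### c. Differentiation

Let $\mathcal F=\{p^1,\dots,p^m\}$ be a finite set of nonpure distributions that includes $u_2$, $X$ and $Y$. For dyadic $w$ in the open simplex $w_j>0$, $\sum_jw_j<1$, set

$$\Phi(w)=G\Big(\big(1-\textstyle\sum_jw_j\big)U_1+\sum_jw_jp^j\Big).$$

Apply Eqs. (18) and (19) with $a=1$ and $\ell=\frac12$. They show that $\Phi$ extends to a locally Lipschitz function on the open simplex. By Rademacher's theorem, it is differentiable almost everywhere. At a point of differentiability, write $\gamma(p^j)=\partial\Phi/\partial w_j$.

By majorization and continuity, $\Phi$ is nondecreasing in every direction $v$ with $\sum_jv_j\kappa(p^j,\cdot)\ge0$. Thus $\gamma$ defines a positive linear functional on a subspace of $C[0,1]$ containing the constants. The Hahn-Banach and Riesz theorems give a probability measure $\nu$ with

$$\gamma(p)=\gamma(u_2)\,T_\nu[p]\qquad(p\in\mathcal F).\tag{25}$$

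We claim that, for each dyadic $\eta\in(0,1)$, there is a point of differentiability where

$$(1-\eta)\gamma(Y)<\gamma(X).\tag{26}$$

Otherwise, the locally Lipschitz function $\Phi$ is nondecreasing in the direction from $X$ to $Y_\eta$. Let $O$ be the profile of a fixed dyadic interior point. For small dyadic $t>0$, we then have

$$G((1-t)X+tU_1)\le G((1-t)X+tO)\le G((1-t)Y_\eta+tO)\le G(Y_{\eta/2}).$$

The outer inequalities follow from majorization, the last because $\min_\tau\kappa(Y,\tau)>0$. Lemmas 7 and 6 give $G(X)\le G(Y_{\eta/2})<G(Y)$, contrary to Eq. (23). This proves the claim.

At a point $w$ satisfying Eq. (26), $\gamma(u_2)>0$. Choose a small dyadic $t$, then a dyadic $w'$ close enough to $w$, and then a suitable large $N$. The numbers $\gamma(p^j)$ are approximated, to any desired accuracy, by the increments of $G_N/(t\Lambda_N)$ when $w'_j$ is increased by $t$.

Each increment comes from resolving the same $tN$ entries of size $1/N$ by $p^j$. The increments are therefore proportional to the values of one subsystem entropy of $S$. So a positive multiple of that subsystem entropy approximates $T_\nu$ on $\mathcal F$, and $(1-\eta)T_\nu[Y]<T_\nu[X]$.

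Let $\mathcal F$ increase to include all nonpure rational distributions. Let $\eta$ and the approximation error tend to zero, and take a weak limit of the measures $\nu$. We obtain $T\in\mathcal T$ with $T[Y]\le T[X]$. This contradicts the hypothesis and proves Proposition 2. ∎

## VI. UNIVERSALITY OF THE TSALLIS ENTROPY

*Proof of the theorem.* We begin with (ii), without assuming that $\Sigma(S)$ is nonempty. By Proposition 1, for large $k$, the distributions $X=x\otimes s^{\otimes k}$ and $Y=y\otimes s^{\otimes k}$ satisfy the hypotheses of Proposition 2. Let $N$ be the power of two it provides.

For large $n$, write $z_n=s^{\otimes k}\otimes u_N\otimes z$. Given $e=(b,r)$ with $S_e\not\equiv0$, put $e'=(b,r\otimes z)$. If $S_{e'}$ vanished, $S_e$ would attain its supremum at $z$, contrary to Lemma 1. Proposition 2, applied to $e'$, therefore gives Eq. (7).

If $\Sigma(S)$ were empty, (ii) would apply to $x=u_2$ and $y=(1)$. It would give $S[u_2\otimes z_n]<S[z_n]$, contrary to majorization. So the spectrum is nonempty. It is closed in $(0,\infty)$, and its points satisfy $S_q[d]/S_q[u_2]\le\varepsilon$. This ratio tends to one as $q\to0$ and as $q\to\infty$. This proves (i).

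For (iii), let $\Sigma'$ be compact and let $q_0\in\Sigma(S)\setminus\Sigma'$. Choose a polynomial $P(v)=\sum_jn_jv^j$ with integer coefficients such that $P(2^{-q})>0$ on $\Sigma'$ and $P(2^{-q_0})<0$.

For small $\lambda$, take a distribution with $|n_j|$ entries equal to $\lambda2^{-j}$ for each $j$, and one remaining entry. Halve the entries with $n_j>0$ to form $y$, or those with $n_j<0$ to form $x$. Then

$$S_q[y]-S_q[x]=\lambda^qP(2^{-q})\,S_q[u_2].\tag{27}$$

If $\Sigma'$ had property (ii), then $S_e[x\otimes z_n]\le S_e[y\otimes z_n]$ would hold for some $n$ and all $e$. The inequality would pass to $S_{q_0}$, and Eq. (3) would give $S_{q_0}[x]\le S_{q_0}[y]$. This contradicts Eq. (27). ∎

*Proof of Corollary 1.* By Eq. (3), $S_q$ contains only its positive multiples, so it is minimal. A minimal $S$ contains some $S_q$ by (i). It is then contained in $S_q$, and so is a multiple of it. ∎

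*Proof of Corollary 2.* By compactness, there is $k$ with $(k+1)H_q[x]<kH_q[y]$ on $\Sigma(S)$. Thus (ii) applies to both $(x,y)$ and $(x^{\otimes(k+1)},y^{\otimes k})$. Fix a bath $z$ that works for both pairs. Since $y$ is not pure, there is $m$ with $z\succ y^{\otimes m}$.

For $n>m(k+1)$, replace $m$ blocks $x^{\otimes(k+1)}$ by $y^{\otimes k}$, and each remaining $x$ by $y$. Do this one step at a time, with the other factors as the environment. Each subsystem entropy involved is nonzero by Lemma 1. Hence

$$S[x^{\otimes n}]\le S[x^{\otimes n}\otimes z]<S[y^{\otimes(n-m)}\otimes z]\le S[y^{\otimes n}].\qquad∎$$

*Proof of Corollary 3.* Suppose that some $y\in K$ has $S_q[y]>S_q[p_*]$ for all $q\in\Sigma(S)$. Then $p_*\ne u_W$. For small $\theta>0$, the ordinary mixture $x=(1-\theta)p_*+\theta u_W$ still satisfies $S_q[x]<S_q[y]$ on $\Sigma(S)$. Every distribution on $W$ states close enough to $p_*$ majorizes $x$. Hence, for infinitely many $n$,

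$$S[p_n\otimes z_n]\le S[x\otimes z_n]<S[y\otimes z_n],$$

which contradicts maximality.

So no such $y$ exists, which proves the first assertion. In general, we have shown that

$$\max_{y\in K}\ \min_\mu\int\big(S_q[y]-S_q[p_*]\big)\,d\mu(q)\le0.$$

The integral is continuous, concave in $y$ and linear in $\mu$. For convex $K$, the minimax theorem supplies the required measure. ∎

## VII. CONCLUSION

We have shown that every nonzero, concave, symmetric and expansible entropy satisfying the two-state condition (5) contains a Tsallis entropy. The Tsallis entropies are the only minimal members of this class. This answers Abe's uniqueness question in a precise sense that needs neither composability nor the trace form. The Tsallis entropies contained in $S$ also govern it in a large bath of the form (6). A one-point spectrum leads to the Tsallis variational problem, and a larger one leads, under convex constraints, to a mixture of Tsallis entropies.

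Two questions remain open. One is which compact sets not included in $(0,1)$ occur as spectra. The other is whether, for unbounded entropies, the spectrum remains nonempty when Eq. (5) is replaced by a power-law stability bound on $S$ alone, of the kind that Abe proved for $S_q$.
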